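# On the Convergence of Policy Gradients Based on the Evidence Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning for masked diffusion models commonly replaces the intractable log-likelihood in the policy gradient by the evidence lower bound (ELBO). This article asks whether the resulting method retains the global convergence of the tabular softmax policy gradient, and answers in the negative. For every $\varepsilon>0$, we construct a reward with values in $[0,1]$ and a model whose ELBO is exactly tight and whose expected reward exceeds $1-\varepsilon$, from which the method converges to an output of reward $\varepsilon$. This happens with high probability for an open set of initial parameters and all small step sizes, with exact as well as sampled gradients. Suboptimal limits already occur for four binary tokens and three reward values. With two reward values the collapse can last arbitrarily long, although every limit is optimal. Finally, the failure disappears under the natural gradient, whose flow tilts the output distribution exponentially by the reward, however large the variational gap is.

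**Keywords:** Policy gradient, evidence lower bound, masked diffusion model, reward collapse, natural gradient

## 1. Introduction

A masked diffusion model generates a sequence by filling in its positions in a random order (Sahoo et al., 2024; Shi et al., 2024). The probability of a sequence is an average over all orders and cannot be evaluated efficiently. This is an obstacle for reinforcement learning, because the policy gradient is expressed through the log-probabilities of sampled outputs. A widely used remedy is to substitute the *evidence lower bound* (*ELBO*) on which the model was pretrained. The substitution defines the sequence-level method of Ou et al. (2025), and a blockwise version has been used at large scale (Bie et al., 2026). The same idea is applied to continuous diffusion and flow policies (McAllister et al., 2025; Choi et al., 2026).

For the true policy gradient, the basic guarantee concerns the *tabular softmax* parametrization, in which every decision has its own logits. Although the expected reward is not concave, gradient ascent finds a global maximum (Agarwal et al., 2021; Mei et al., 2020). For finite horizons this extends to sampled gradients with a constant step size (Robertson et al., 2025). To our knowledge, it has been open whether any such guarantee survives the substitution of the ELBO.

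There are indications in both directions. The surrogate gradient is exact wherever the bound is tight, as emphasized by Jiang et al. (2026), and ideal pretraining makes it tight. On the other hand, Wang et al. (2025) point out that lowering the ELBO of a poor output need not lower its probability, and they observe an early plateau of the reward. Tang et al. (2026) identify the bias as a potential cause of training collapse. These works establish that the updates are biased, which does not determine where they lead. In experiments, moreover, the bias is confounded with function approximation, stale samples, and decoding heuristics. For a different bias, the omission of the discount factor, Nota and Thomas (2020) did prove convergence to a worst policy, in an example where states share parameters.

We remove all of these confounders and show that the method still fails. Two separate mechanisms are responsible.

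1. The logits of the *first* decision are credited with the letters of a good output, even if those letters were generated later. They can therefore move towards a letter that is frequent in good outputs but leads to a bad output when it is generated first. This can reduce the reward from almost its maximum to almost its minimum.

2. The logits of the first decision are also penalized for all later mistakes, and they move faster than the logits at intermediate steps. As a result, the probability of exploring at the first step can be summable over the whole course of learning. This makes the loss permanent.

Both effects depend on the Euclidean geometry of the logits. Ay et al. (2025) proved that the natural gradient of the ELBO induces the natural gradient of the log-likelihood, provided that the model is cylindrical in the sense of Ay (2020). A masked diffusion model violates this hypothesis wherever its bound is not tight. We show that the conclusion nevertheless holds at every parameter, and deduce global convergence of the natural gradient flow.

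Section 2 defines the model and the algorithm. Section 3 analyzes the second mechanism and shows that isolated local maxima are traps. Section 4 adds the first mechanism and proves the main result, Theorem 6. Section 5 treats rewards with two values, and Section 6 treats the natural gradient. Two approximation arguments are given in the appendices.

## 2. Maximizing a Reward with a Masked Diffusion Model

Let $\mathsf A$ be a finite alphabet with at least two letters, and consider sequences $x\in\mathsf A^L$. A *partial sequence* is an element $s\in\mathsf A^S$ with $S\subseteq\{1,\dots,L\}$, and $|s|:=|S|$ is its *level*. We write $x\succ s$ if $x_S=s$. For $i\notin S$, we denote by $s\oplus_i a$ the extension of $s$ by the letter $a$ at position $i$. For a signed measure $\mu$ on $\mathsf A^L$, we set $\mu(s):=\sum_{x\succ s}\mu(x)$.

The parameter $\theta$ has one entry $\theta(s,i,a)$ for each such triple and defines
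$$\pi_\theta(a|s,i):=\frac{e^{\theta(s,i,a)}}{\sum_{a'}e^{\theta(s,i,a')}}.$$
The sampler draws a uniformly random order $\sigma$ of the positions and fills them in this order using $\pi_\theta$. Thus
$$p_\theta(x|\sigma)=\prod_{k=1}^{L}\pi_\theta\big(x_{\sigma_k}\,|\,x_{\{\sigma_1,\dots,\sigma_{k-1}\}},\sigma_k\big),\qquad p_\theta(x)=\mathbb E_\sigma\,p_\theta(x|\sigma).$$
A given set of $k$ positions is filled first, and followed by a given further position, with probability
$$w_k:=\frac{1}{L\binom{L-1}{k}}\;\le\;w_0=\frac1L.$$
The ELBO of the masked diffusion model is the order-agnostic bound (Uria et al., 2014; Hoogeboom et al., 2022)
$$\mathrm{ELBO}_\theta(x):=\mathbb E_\sigma\ln p_\theta(x|\sigma)=\sum_{S}\sum_{i\notin S}w_{|S|}\ln\pi_\theta(x_i|x_S,i)\;\le\;\ln p_\theta(x).$$
We call $\theta$ *tight* if equality holds for all $x$. This means that $p_\theta(x|\sigma)$ does not depend on $\sigma$. Equivalently, the $\pi_\theta(\cdot|s,i)$ are the conditionals of one strictly positive distribution, as they would be after perfect pretraining.

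Now let $r:\mathsf A^L\to[0,1]$ be a reward, and put
$$J(\theta):=\sum_xp_\theta(x)r(x),\qquad\mu_\theta(x):=p_\theta(x)\big(r(x)-J(\theta)\big).$$
We omit the subscript $\theta$ when it is clear. The measure $\mu$ has total mass zero, and the true policy gradient is $\nabla J=\sum_x\mu(x)\nabla\ln p_\theta(x)$. Its surrogate is $g:=\sum_x\mu(x)\nabla\mathrm{ELBO}_\theta(x)$, with components
$$g(s,i,a)=w_{|s|}\big[\mu(s\oplus_ia)-\pi(a|s,i)\,\mu(s)\big].\tag{1}$$
At a tight parameter, the variational gap $\ln p_\theta(x)-\mathrm{ELBO}_\theta(x)$ attains its minimum, so that $g=\nabla J$ there.

In practice, one draws a group $x^1,\dots,x^G$ of $G\ge2$ outputs from $p_\theta$, with mean reward $\bar r$. For each output one draws a uniform level in $\{0,\dots,L-1\}$ and a uniform set $S_j$ of that size, and computes
$$\hat g=\frac1{G-1}\sum_{j=1}^G\big(r(x^j)-\bar r\big)\,\frac{L}{L-|S_j|}\sum_{i\notin S_j}\nabla\ln\pi_\theta(x^j_i|x^j_{S_j},i).\tag{2}$$
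Up to a constant factor, this is the on-policy, unregularized update of Ou et al. (2025). We study the iteration
$$\theta_{n+1}=\theta_n+\eta\,\hat g_n\tag{3}$$
with a constant step size $\eta>0$. Only the following properties of $\hat g_n$ will be needed.

**Definition 1.** *An estimator is* regular *if, conditionally on the past, $\hat g_n$ has mean $g(\theta_n)$ and, for all $(s,i,a)$,*
$$|\hat g_n(s,i,a)|\le2L,\qquad\sum_{a'}\hat g_n(s,i,a')=0,$$
$$\mathbb E\,\hat g_n(s,i,a)^2\le4L^2\min\big\{p(s\oplus_ia)+\pi(a|s,i),\ \mathrm{Var}_p(r)\big\},$$
*where $p$ and $\pi$ are evaluated at $\theta_n$.*

Both (2) and the exact choice $\hat g_n=g(\theta_n)$ are regular. All estimators below are assumed to be regular. Over bounded times, the iteration follows the flow
$$\dot\theta(t)=L\,g(\theta(t)),\tag{4}$$
where the factor $L$ is a convenient choice of time unit. More precisely, for each fixed $T$ and uniformly over regular estimators,
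$$\max_{n\le LT/\eta}\|\theta_n-\theta(n\eta/L)\|\to0\quad\text{in probability, as }\eta\to0\text{ and }\theta_0\to\theta(0).\tag{5}$$
These facts are verified in Appendix A. Our question is whether $J(\theta_n)$ converges to $\max r$.

## 3. Traps of the Euclidean Gradient

Fix a sequence $z$, and let
$$H:=\{x:\ x_i\ne z_i\text{ for all }i\},\qquad\rho:=\max\{r(x):\ x\notin H,\ x\ne z\}.$$
We call $z$ an *isolated local maximum* if $r(z)>\rho$. No assumption is made about the rewards on $H$.

For $i\notin S$, we consider the probability of deviating from $z$ and the log-odds against doing so,
$$y(S,i):=1-\pi(z_i|z_S,i),\qquad U(S,i):=\ln\frac{1-y(S,i)}{y(S,i)}.$$
The sampler can reach $H$ only by deviating at the first step. We will compare this deviation with the deviations at level two. Let $A_i$ be the average of $e^{U(S,i)}$ over all two-element sets $S$ not containing $i$, and define
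$$V_i:=e^{-U(\emptyset,i)}A_i,\qquad V(\theta):=\sum_{i=1}^LV_i,\qquad\ell(\theta):=\min_\sigma p_\theta(z|\sigma).$$
The proof of the next lemma shows that $V$ bounds the total future probability of sampling from $H$.

**Lemma 2.** *Let $L\ge4$, and let $\alpha,\gamma,\kappa,\delta\in(0,1)$ satisfy*
$$\alpha\,r(z)\ge\rho+\gamma,\qquad\frac4{(L-1)(L-2)}\Big(1+\frac{L(1-\alpha)}{\alpha\gamma}\Big)\le\frac34.\tag{6}$$
*Put $v_*:=\alpha\gamma\kappa/(128L)$. Then there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $\theta_0$ with*
$$\ell(\theta_0)>\alpha e^\kappa,\qquad V(\theta_0)<\delta v_*/2,\tag{7}$$
*we have $p_{\theta_n}(z)\to1$ with probability at least $1-\delta$.*

**Proof.** In the first two steps, $\theta$ belongs to $\Omega:=\{\ell\ge\alpha,\ V\le v_*\}$, and we write $h:=p(H)$.

*Step 1: the drift.* On sequences $x\ne z$, define $\nu(x):=-\mu(x)$ for $x\notin H$ and $\nu(x):=\gamma p(x)$ for $x\in H$. Since $J\ge\alpha r(z)\ge\rho+\gamma$, we have
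$$\gamma p(x)\le\nu(x)\le p(x),\qquad\sum_{x\ne z}|\mu(x)+\nu(x)|\le2h.$$
In particular, $\nu$ has total mass at most $1-\alpha$. Put $\nu(S,i):=\nu\{x\succ z_S,\ x_i\ne z_i\}$ and $\nu_i:=\nu(\emptyset,i)$, so that $\nu(S,i)\le\nu_i$.

Consider the event that the sampler first fills $S$ with $z_S$ and then deviates at $i$. Because $\ell\ge\alpha$, it has probability at least $\alpha w_{|S|}e^{-U(S,i)}$. For fixed $i$, these events are disjoint. Summing over $|S|=2$ and applying Jensen's inequality gives $p\{x_i\neq z_i\}\ge\alpha/(LA_i)$. Together with the fact that $H$ requires a deviation at the first step, we obtain
$$\nu(S,i)\ge\alpha\gamma\,w_{|S|}e^{-U(S,i)},\qquad\nu_iA_i\ge\frac{\alpha\gamma}L,\qquad h\le\frac1L\sum_ie^{-U(\emptyset,i)}.\tag{8}$$

Let $DU$ be the derivative of $U=U(S,i)$ in the direction $g$. Abbreviate $s=z_S$, $y=y(S,i)$, and $\pi_a=\pi(a|s,i)$. From (1) and $\mu(s)=-\mu\{x\not\succ s\}$, we get
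$$\frac{DU}{w_{|S|}}=-\mu\{x\succ s,\,x_i\ne z_i\}-\sum_{a\ne z_i}\frac{\pi_a}y\,\mu(s\oplus_ia)-\Big(y+\sum_{a\ne z_i}\frac{\pi_a^2}y\Big)\mu\{x\not\succ s\}.$$
The right-hand side is a combination of the numbers $-\mu(x)$, $x\ne z$, with coefficients in $[0,2]$, and the last parenthesis is at most $2y$. Replacing $-\mu$ by $\nu$ therefore yields
$$\nu(S,i)-4h\;\le\;\frac{DU(S,i)}{w_{|S|}}\;\le\;2\nu_i+2(1-\alpha)\,y(S,i)+4h.\tag{9}$$

*Step 2: one update.* Let $\Delta$ denote the change in one step of (3), and let $\mathbb E$ be the expectation given the past. Put $\xi:=\max_a|\hat g(z_S,i,a)|$. As these entries sum to zero, $\xi\le\sum_{a\ne z_i}|\hat g(z_S,i,a)|$. Regularity, the inequality $y\le e^{-U}$, and (8) imply
$$\mathbb E\,\xi^2\le4L^2|\mathsf A|\big(p\{x\succ z_S,\,x_i\ne z_i\}+y\big)\le K\nu(S,i),$$
where $K$ depends only on $L,|\mathsf A|,\alpha,\gamma$. Taylor's formula for the log-sum-exp function gives $|\Delta U|\le2\eta\xi$ and $|\mathbb E\,\Delta U-\eta DU|\le\eta^2\,\mathbb E\,\xi^2$.

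We now use $e^t\le1+t+t^2$ for $|t|\le1$ twice. First, for any fixed $m\ge1$ and all sufficiently small $\eta$, the lower bound in (9) gives
$$\mathbb E\,e^{-m\Delta U}\le1-m\eta DU+5m^2\eta^2K\nu(S,i)\le1-\tfrac12m\eta\,w_{|S|}\nu(S,i)+4m\eta w_0h.\tag{10}$$
Second, for $|S|=2$,
$$\mathbb E\,e^{\Delta U(S,i)-\Delta U(\emptyset,i)}\le1+\eta\big(DU(S,i)-DU(\emptyset,i)\big)+18K\eta^2\nu_i.$$
Multiply this by $e^{U(S,i)-U(\emptyset,i)}$, insert (9), and average over $S$. By (8), we have $y\,e^{U}\le1\le L\nu_iA_i/(\alpha\gamma)$. Hence
$$\mathbb E\,\Delta V_i\le\eta V_i\Big[\Big(2w_2\Big(1+\frac{L(1-\alpha)}{\alpha\gamma}\Big)-w_0+18K\eta\Big)\nu_i+8w_0h\Big].$$
Since $2w_2/w_0=4/((L-1)(L-2))$, condition (6) bounds this by $\eta w_0V_i(8h-\nu_i/8)$ for small $\eta$. Moreover, (8) implies $\sum_i\nu_iV_i\ge\alpha\gamma h$, and $V\le\alpha\gamma/128$ on $\Omega$. Therefore
$$\mathbb E\,\Delta V\le-\tfrac1{16}\alpha\gamma\,\eta w_0h.\tag{11}$$

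*Step 3: all updates.* Let $\tau$ be the first exit time from $\Omega$, and let $\Gamma_n:=\eta w_0\sum_{k<n}p_{\theta_k}(H)$. Write $U_n$ for $U$ evaluated at $\theta_n$. By (10) and (11), the processes
$$V(\theta_n)+\tfrac1{16}\alpha\gamma\,\Gamma_n\qquad\text{and}\qquad\exp\big(m(U_0(S,i)-U_n(S,i)-4\Gamma_n)\big),$$
stopped at $\tau$, are non-negative supermartingales. Choose $m$ with $L2^{L-1}e^{-m\kappa/(2L)}\le\delta/2$, and then choose $\eta_0$ so that Step 2 applies to this $m$ and to $m=1$.

By the maximal inequality and a union bound, with probability at least $1-\delta$ we have, for all finite $n\le\tau$ and all $(S,i)$,
$$V(\theta_n)<v_*,\qquad4\Gamma_n<\frac\kappa{2L},\qquad U_n(S,i)>U_0(S,i)-\frac\kappa L.$$
Now $\ln\pi(z_i|z_S,i)$ is an increasing 1-Lipschitz function of $U(S,i)$, so that $\ell(\theta_n)\ge e^{-\kappa}\ell(\theta_0)>\alpha$. Thus $\theta_n\in\Omega$ for all finite $n\le\tau$, which means that $\tau=\infty$.

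Finally, put $Y_n:=e^{-U_n(S,i)}$, which is at most $1/\alpha$ for $n<\tau$. By (8) and (10) with $m=1$, there is $c>0$ such that, for $n<\tau$,
$$\mathbb E\,\Delta Y_n\le-cY_n^2+4\Delta\Gamma_n/\alpha.$$
By (11), $\Gamma_\tau$ has finite expectation. Hence $\sum_{n<\tau}Y_n^2$ is almost surely finite. On $\{\tau=\infty\}$, all deviation probabilities therefore tend to zero. ∎

**Theorem 3.** *Let $L\ge4$, let $z$ be an isolated local maximum of $r$, and let $\delta\in(0,1)$. There is a non-empty open set of initial parameters from which, for all sufficiently small step sizes, the iteration (3) satisfies $p_{\theta_n}(z)\to1$ with probability at least $1-\delta$.*

**Proof.** Put $\gamma:=(r(z)-\rho)/2$. Since $4/((L-1)(L-2))\le2/3$, condition (6) holds for $\alpha$ close to $1$. Choose $\kappa\in(0,1)$ with $\alpha e^\kappa<1$. The set defined by (7) is open. It is non-empty, because we can first make $U(S,i)$ large for all $S\ne\emptyset$ and then make the $U(\emptyset,i)$ much larger. Lemma 2 now applies. ∎

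For example, let $\mathsf A=\{0,1\}$ and $L=4$, with $r(1111)=1$, $r(0000)=\varepsilon$, and $r=0$ otherwise. Then $0000$ is a trap, however small $\varepsilon>0$ is. This already answers the convergence question. It leaves open whether a well pretrained model can ever enter such a trap, which is the subject of the next section.

## 4. The Collapse of a Nearly Optimal Model

Fix $\varepsilon\in(0,1)$, and put $\lambda:=2^{-14}\varepsilon$ and $\varphi:=\lambda/4$. The alphabet consists of three letters $\mathsf u,\mathsf v,\mathsf o$ and a set $\mathsf c$ of $L$ interchangeable letters. We refer to $\mathsf c,\mathsf u,\mathsf v,\mathsf o$ as the four *classes*. The reward depends only on the number $N(x)$ of occurrences of $\mathsf o$:
$$r(x):=\begin{cases}1&\text{if }N(x)=0,\\0&\text{if }0<N(x)\le L/2,\\\varepsilon/8&\text{if }L/2<N(x)<L,\\\varepsilon&\text{if }N(x)=L.\end{cases}\tag{12}$$
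The sequence $z=\mathsf o\cdots\mathsf o$ is an isolated local maximum with $\rho=\varepsilon/8$, and $H$ is the set of optimal sequences.

The initial model is a mixture of five *sources*. Source $k$ has weight $m_k^0$ and emits independent letters with law $q_k$, which is uniform within $\mathsf c$. In the table, $R_k$ is the reward of its typical output.

| $k$ | $m_k^0$ | $q_k(\mathsf c)$ | $q_k(\mathsf u)$ | $q_k(\mathsf v)$ | $q_k(\mathsf o)$ | $R_k$ |
|---|---|---|---|---|---|---|
| 1 | $1-3\varepsilon/4-\varepsilon\lambda\varphi/2$ | $1$ | $0$ | $0$ | $0$ | $1$ |
| 2 | $\varepsilon\lambda\varphi/2$ | $0$ | $1/4$ | $3/4$ | $0$ | $1$ |
| 3 | $\varepsilon/4$ | $3/4-\varphi$ | $0$ | $\varphi$ | $1/4$ | $0$ |
| 4 | $\varepsilon/4$ | $1/4-\varphi$ | $0$ | $\varphi$ | $3/4$ | $\varepsilon/8$ |
| 5 | $\varepsilon/4$ | $0$ | $0$ | $0$ | $1$ | $\varepsilon$ |

To obtain strict positivity, we add a uniform component and define
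$$p^0:=(1-e^{-L})\sum_{k=1}^5m_k^0\,q_k^{\otimes L}+e^{-L}\,\mathrm{Unif}(\mathsf A^L),\qquad\theta^0(s,i,a):=\ln\frac{p^0(s\oplus_ia)}{p^0(s)}.$$
The parameter $\theta^0$ is tight, and $J(\theta^0)\ge p^0(H)>1-\varepsilon$ for large $L$.

Let $B(k|b)\propto m_k^0q_k(b)$ be the posterior probability of source $k$ given one letter of class $b$. From the table, we read off $B(3|\mathsf c)>0$ and
$$B(2|\mathsf u)=1,\qquad B(2|\mathsf v)\le\lambda,\qquad B(3|\mathsf v)=B(4|\mathsf v)\ge\tfrac14,\qquad\big(B(k|\mathsf o)\big)_{k=3,4,5}=\big(\tfrac18,\tfrac38,\tfrac12\big).$$
Thus a first letter $\mathsf u$ leads to optimal outputs that consist mostly of $\mathsf v$, whereas a first letter $\mathsf v$ leads to poor outputs. Among the poor outputs, the better ones contain more copies of $\mathsf o$. The first decision will accordingly be led from $\mathsf u$ to $\mathsf v$, and from $\mathsf v$ to $\mathsf o$.

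For large $L$, only the changes of the first decision matter over bounded times. To describe them, let $\vartheta\in\mathbb R^4$ be logits for the four classes, with softmax probabilities $P_b$, and set
$$m_k:=\sum_bP_bB(k|b),\qquad\bar J:=\sum_km_kR_k,\qquad\mu_k:=m_k(R_k-\bar J).$$
The *reduced system* $\dot\vartheta=\Phi(\vartheta)$ is given by
$$\Phi_{\mathsf c}=0,\qquad\Phi_{\mathsf u}=\tfrac14\mu_2,\qquad\Phi_{\mathsf v}=\tfrac34\mu_2+\varphi(\mu_3+\mu_4),\qquad\Phi_{\mathsf o}=\sum_k\mu_kq_k(\mathsf o),\tag{13}$$
with $\vartheta_b(0)=\ln\sum_km_k^0q_k(b)$.

Let $\theta(t)$ solve (4) with $\theta(0)=\theta^0$. By uniqueness, it is invariant under permutations of the positions and of the letters in $\mathsf c$. The class logits
$$\vartheta^L_b(t):=\ln\sum_{a\in b}e^{\theta(t)(\emptyset,i,a)}$$
therefore do not depend on $i$.

**Lemma 4.** *As $L\to\infty$, uniformly in $0\le t\le L^{1/4}$,*
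$$\dot\vartheta^L(t)=\Phi(\vartheta^L(t))+o(1),\qquad J(\theta(t))=\bar J(\vartheta^L(t))+o(1).$$
*Consequently, $\vartheta^L\to\vartheta$ uniformly on bounded time intervals. The same holds for the reward $\mathbf 1_H$, with $(R_k)=(1,1,0,0,0)$.*

The proof is given in Appendix B. It rests on the following bound, which we also need below. By (1), we have $|g(s,i,a)|\le w_{|s|}$, so that for $L\ge4$
$$\Big|\ln\frac{\pi_{\theta(t)}(a|s,i)}{\pi_{\theta^0}(a|s,i)}\Big|\le2t\binom{L-1}{|s|}^{-1},\qquad\text{where}\quad\sum_{k=1}^{L-2}\binom{L-1}k^{-1}\le\frac4{L-1}.\tag{14}$$

We next determine the long-term behavior of the reduced system.

**Lemma 5.** **(a)** *If $P_{\mathsf c}\le\lambda$ and $P_{\mathsf u}\le\lambda$, then $\Phi_{\mathsf o}-\Phi_b\ge2\lambda$ for all $b\ne\mathsf o$.*

**(b)** *Along the solution of (13), $P_{\mathsf o}(t)\to1$.*

**Proof.** Sources 3 and 4 have the lowest rewards, and all rewards are at most $1$. Hence
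$$-(1-\bar J)\le\mu_3+\mu_4\le0.$$
Since $\Phi_{\mathsf u}=m_2(1-\bar J)/4$ and $m_2\ge P_{\mathsf u}$, it follows that $0<\Phi_{\mathsf u}\le1/4$, that $\Phi_{\mathsf v}\le3\Phi_{\mathsf u}$, and that
$$\Phi_{\mathsf v}-\Phi_{\mathsf u}\ge(1-\bar J)\big(\tfrac12m_2-\varphi\big)\ge\lambda\,\Phi_{\mathsf u}\qquad\text{whenever }P_{\mathsf u}\ge\lambda.\tag{15}$$

(a) The hypothesis implies $m_1+m_2\le3\lambda$ and $P_{\mathsf v}+P_{\mathsf o}\ge1/2$. The latter gives $m_3\ge1/16$ and $m_4+m_5\ge1/8$. Being a covariance, $\Phi_{\mathsf o}$ can be written as
$$\Phi_{\mathsf o}=\sum_{k<l}m_km_l\,(R_k-R_l)\big(q_k(\mathsf o)-q_l(\mathsf o)\big).$$
The pairs within $\{3,4,5\}$ contribute non-negative terms, and the other pairs contribute at least $-(m_1+m_2)$ in total. Thus
$$\Phi_{\mathsf o}\ge\frac\varepsilon{16}\,m_3(m_4+m_5)-3\lambda\ge5\lambda.$$
The other components of $\Phi$ are at most $m_2\le3\lambda$.

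(b) By (a), it suffices to show that $P_{\mathsf c},P_{\mathsf u}\le\lambda$ for all large $t$. The logit $\vartheta_{\mathsf u}$ is increasing, and we distinguish two cases.

Suppose that $\vartheta_{\mathsf u}$ is bounded. Then $\vartheta_{\mathsf v}$ is bounded above. If $\vartheta_{\mathsf o}$ were bounded above as well, then $P_{\mathsf u}$ and $P_{\mathsf c}$ would be bounded away from zero. So would $\Phi_{\mathsf u}\ge P_{\mathsf u}P_{\mathsf c}B(3|\mathsf c)/4$, a contradiction. Hence $P_{\mathsf o}>1-\lambda$ at some time, and by (a) this persists.

Suppose now that $\vartheta_{\mathsf u}\to\infty$. Then $P_{\mathsf c}<\lambda/2$ after some time $t_1$. If $P_{\mathsf u}>\lambda$ held for all $t\ge t_1$, then (15) would give $\vartheta_{\mathsf v}-\vartheta_{\mathsf u}\to\infty$ and thus $P_{\mathsf u}\to0$, a contradiction. So $P_{\mathsf u}\le\lambda$ at some time $t\ge t_1$. Whenever $P_{\mathsf u}=\lambda$ afterwards, (a) and (15) give
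$$\frac d{dt}\ln P_{\mathsf u}=\sum_bP_b(\Phi_{\mathsf u}-\Phi_b)\le\Phi_{\mathsf u}\big(P_{\mathsf c}-\lambda(P_{\mathsf v}+P_{\mathsf o})\big)<0.$$
Hence $P_{\mathsf u}\le\lambda$ persists. ∎

The reduced system says nothing about times of order $L$ and beyond, when the later decisions start to adapt. By then, however, the model has entered the trap of Section 3.

**Theorem 6.** *Let $\varepsilon\in(0,1)$, let $L$ be sufficiently large, and let $r$ be the reward (12), whose maximum is $1$. The parameter $\theta^0$ is tight and satisfies $J(\theta^0)>1-\varepsilon$. It has an open neighborhood $\mathcal N$, and there is $\eta_0>0$, such that the following holds for all $\theta_0\in\mathcal N$, all $\eta\le\eta_0$, and every regular estimator. With probability at least $1-\varepsilon$,*
$$p_{\theta_n}(\mathsf o\cdots\mathsf o)\to1\qquad\text{and}\qquad J(\theta_n)\to\varepsilon.$$

**Proof.** We apply Lemma 2 with $\alpha=1/4$, $\gamma=\varepsilon/8$, $\kappa=1/2$, and $\delta=\varepsilon/2$. Condition (6) holds for large $L$. We claim that the flow satisfies (7) at time $T_L:=L^{1/4}$.

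By Lemma 5(b), there is a time $T$, independent of $L$, with $P_{\mathsf o}(T)>1-\lambda$. By Lemma 4, the same holds for $\vartheta^L(T)$ when $L$ is large. As long as this inequality holds and $t\le T_L$, Lemmas 4 and 5(a) give $\dot\vartheta^L_{\mathsf o}-\dot\vartheta^L_b\ge\lambda$ for all $b\ne\mathsf o$. The inequality therefore persists, and at time $T_L$
$$U(\emptyset,i)\ge\lambda(L^{1/4}-T).$$
For $|S|=2$, the initial value of $U(S,i)$ is bounded above independently of $L$, because source 3 keeps a posterior probability bounded away from zero after two letters $\mathsf o$. By (14), this value changes by $o(1)$ up to time $T_L$. Hence
$$V(\theta(T_L))=O\big(Le^{-\lambda L^{1/4}}\big),$$
which is smaller than $\delta v_*/2$ for large $L$.

To bound $\ell(\theta(T_L))$, we split $p(z|\sigma)$ into three parts.

- The factor at level zero tends to $1$.
- The product of the factors at levels $1,\dots,L-2$ is initially at least $B(5|\mathsf o)-o(1)=1/2-o(1)$. By (14), it changes by a factor $1+o(1)$.
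- At level $L-1$, the initial deviation probability is at most the posterior probability of the components other than source 5, which is $O((3/4)^L)$. By (14), it grows by a factor of at most $e^{2T_L}$ and remains $o(1)$.

Thus $\ell(\theta(T_L))\ge1/2-o(1)>\alpha e^\kappa$, which proves the claim.

Now fix such an $L$. Since (7) defines an open set, (5) provides $\mathcal N$ and $\eta_0$ such that $\theta_n$ satisfies (7) at $n=\lfloor LT_L/\eta\rfloor$ with probability at least $1-\varepsilon/2$. After decreasing $\eta_0$ if necessary, we apply Lemma 2 conditionally from this step on. ∎

At $\theta^0$, the surrogate $g$ coincides with the true gradient. The samples are always fresh, the decoding order is exactly the one assumed by the ELBO, and the model can represent every strictly positive distribution. Gradient ascent on $J$ with small steps is monotone, so from the same point it keeps the reward above $1-\varepsilon$ forever. The entire loss in Theorem 6 is therefore due to the variational gap that the algorithm itself creates.

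## 5. Rewards with Two Values

The example after Theorem 3 has three reward values, as arises when partial credit is given. For a deterministic reward that only distinguishes success from failure, the two mechanisms separate. The collapse still occurs, but there are no traps.

**Theorem 7.** **(a)** *Let $\varepsilon\in(0,1)$ and $M>1$, and let $L$ be sufficiently large. Consider the reward $\mathbf 1_H$ and start from the tight parameter $\theta^0$ of Section 4, for which $J(\theta^0)>1-\varepsilon$. For all sufficiently small $\eta$, there is $n_0\ge1$ such that, with probability at least $1-\varepsilon$,*
$$J(\theta_n)\le\varepsilon\qquad\text{for all }n_0\le n\le Mn_0.$$

**(b)** *Let $L$, $\mathsf A$, $\theta_0$, and $\eta$ be arbitrary, and let $r$ take exactly the values $0$ and $1$. Almost surely, if all probabilities $\pi_{\theta_n}(a|s,i)$ converge, then $J(\theta_n)\to1$.*

**Proof.** (a) With $(R_k)=(1,1,0,0,0)$, the first paragraph of the proof of Lemma 5 remains valid, and now $\Phi_{\mathsf o}\le0$. The first case of that proof is then impossible, so $\vartheta_{\mathsf u}\to\infty$ and $P_{\mathsf c}+P_{\mathsf o}\to0$.

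Put $Q:=P_{\mathsf u}/(P_{\mathsf u}+P_{\mathsf v})$. For large $t$, the inequality $Q\ge2\lambda$ implies $P_{\mathsf u}\ge\lambda$. By (15), the log-odds of $Q$ then decrease at rate at least $\lambda\dot\vartheta_{\mathsf u}$. Hence $Q\le2\lambda$ eventually, and there is $t_0>0$ such that
$$\bar J\le P_{\mathsf c}+P_{\mathsf u}+\lambda\le4\lambda<\varepsilon\qquad\text{for all }t\ge t_0.$$
Apply Lemma 4 and (5) on $[0,(M+1)t_0]$, and take $n_0:=\lceil Lt_0/\eta\rceil$.

(b) Let the index $k$ refer to $\theta_k$, and put $T_n:=\sum_{k<n}J_k(1-J_k)$. Note that $\mathrm{Var}_{p_k}(r)=J_k(1-J_k)$ and $\|\mu_k\|_1=2J_k(1-J_k)$. Each coordinate of the martingale $Z_n:=\sum_{k<n}(\hat g_k-g(\theta_k))$ has predictable variation at most $4L^2T_n$. Almost surely, $Z_n$ therefore converges if $T_n$ is bounded, and $Z_n/T_n\to0$ otherwise (Williams, 1991, Sections 12.13 and 12.14).

If $T_n$ were bounded, then $\theta_n$ would have a finite limit, at which $J(1-J)>0$. This contradicts the boundedness. Thus $T_n\to\infty$.

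Suppose that $\pi_n\to\pi_\infty$ and that the limiting sampler gives probability $p_\infty(x)>0$ to some $x$ with $r(x)=0$. Along a subsequence, $T_n^{-1}\sum_{k<n}\mu_k$ converges to a signed measure $\bar\mu$ of total mass zero. Since $\mu_k(x)\le-p_k(x)J_k(1-J_k)$, we have $\bar\mu(x)<0$. By (1), along the same subsequence,
$$\frac{\theta_n(s,i,a)}{\eta T_n}\;\longrightarrow\;w_{|s|}\big[\bar\mu(s\oplus_ia)-\pi_\infty(a|s,i)\,\bar\mu(s)\big].$$
These limits sum to zero over $a$. A letter with $\pi_\infty(a|s,i)>0$ must attain their maximum, which is non-negative. For such a letter,
$$\bar\mu(s\oplus_ia)\ge\pi_\infty(a|s,i)\,\bar\mu(s).$$
Start from $\bar\mu(\emptyset)=0$, where $\emptyset$ is the empty partial sequence, and follow an order in which $x$ has positive limiting probability. This yields $\bar\mu(x)\ge0$, a contradiction. ∎

## 6. Convergence under the Natural Gradient

We now keep the ELBO and change the geometry. Let $F(\theta)$ be the Fisher information matrix of the joint law of $(\sigma,x)$. This is the usual metric of the natural policy gradient (Kakade, 2001; Bagnell and Schneider, 2003), and it does not involve the marginal probabilities $p_\theta(x)$.

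Let $d(s,i)>0$ be the probability that the sampler reaches $s$ and then selects position $i$. The scores of different steps are uncorrelated. Hence $F$ is block diagonal, with the block $d(s,i)(\operatorname{diag}\pi-\pi\pi^\top)$ for $\pi=\pi(\cdot|s,i)$. If $\dot\pi$ denotes the derivative of $\pi_\theta$ in a direction $\dot\theta$, then
$$(F\dot\theta)(s,i,a)=d(s,i)\,\dot\pi(a|s,i).\tag{16}$$
In particular, $F\dot\theta=\nabla\mathrm{ELBO}_\theta(x)$ always has a solution, because every block of the right-hand side sums to zero.

**Proposition 8.** *Let $\theta$ and $x$ be arbitrary, and let $F\dot\theta=\nabla\mathrm{ELBO}_\theta(x)$. Then the derivative of $p_\theta$ in the direction $\dot\theta$ is $\delta_x-p_\theta$, where $\delta_x$ is the point mass at $x$.*

**Proof.** Fix a function $f$ on $\mathsf A^L$, and let $W(s)$ be the expected value of $f$ when the sampler is started from $s$. By the policy gradient formula (Sutton et al., 2000) and (16), the derivative of $\mathbb E_{p_\theta}f$ is
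$$\sum_{s,i,a}d(s,i)\,\dot\pi(a|s,i)\,W(s\oplus_ia)=\sum_{s,i,a}\frac{\partial\,\mathrm{ELBO}_\theta(x)}{\partial\theta(s,i,a)}\,W(s\oplus_ia).$$
With a uniformly random order $\sigma$ and $s_k:=x_{\{\sigma_1,\dots,\sigma_k\}}$, the right-hand side equals
$$\mathbb E_\sigma\sum_{k=0}^{L-1}\Big[W(s_{k+1})-\sum_a\pi(a|s_k,\sigma_{k+1})\,W(s_k\oplus_{\sigma_{k+1}}a)\Big].$$
Given $s_k$, the position $\sigma_{k+1}$ is uniform among the unfilled ones, exactly as in the sampler. The inner sum therefore has conditional mean $W(s_k)$. The expression telescopes to $W(x)-W(\emptyset)=f(x)-\mathbb E_{p_\theta}f$. ∎

The vector $\delta_x-p$ is the Fisher–Rao gradient of $p\mapsto\ln p(x)$ on the simplex of output distributions. Proposition 8 is thus the invariance that Ay et al. (2025) obtain for cylindrical models. Since these vectors span all directions, cylindricity would here require every first-order change of $p(x)$ with fixed $p(\sigma|x)$ to be tangent to the model. Unless $\theta$ is tight, some of these changes alter the law of $\sigma$, which the model keeps uniform. The proof uses instead that the ELBO and the sampler select the next position by the same rule.

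For a continuous baseline $b(t)$, the natural gradient flow of the surrogate is
$$F(\theta)\,\dot\theta=\sum_xp_\theta(x)\big(r(x)-b(t)\big)\nabla\mathrm{ELBO}_\theta(x).\tag{17}$$

**Theorem 9.** **(a)** *Along every solution of (17), the output distribution is $p_t(x)\propto p_0(x)e^{tr(x)}$. The expected reward $J_t$ is non-decreasing, and*
$$\max r-J_t\le\frac1t\ln\frac1{p_0(\arg\max r)}.$$

**(b)** *A solution exists for all $t\ge0$ if $\theta(0)$ is tight, for any baseline, including $b(t)=J_t$. With $b=0$, it exists for all $t\ge0$ from every initial parameter.*

**Proof.** (a) By Proposition 8 and linearity, $\dot p_t=p_t(r-J_t)$, which has the stated solution. The function $\psi(t):=\ln\mathbb E_{p_0}e^{tr}$ is convex, with $\psi(0)=0$ and $\psi'(t)=J_t$. Hence $J_t$ is non-decreasing, and
$$tJ_t\ge\psi(t)\ge t\max r+\ln p_0(\arg\max r).$$

(b) Define $p_t$ and $J_t$ by the formula in (a), and put
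$$e_0(s,i,a):=d_0(s,i)\,\pi_0(a|s,i),\qquad\bar e_t(s,i,a):=w_{|s|}\,p_t(s\oplus_ia),$$
$$e_t:=\bar e_t+\exp\Big(-\int_0^t\big(J_{t'}-b(t')\big)dt'\Big)(e_0-\bar e_0).$$
Both $e_0$ and $\bar e_t$ satisfy the balance equations of the sampler. These state that $\sum_ae(\emptyset,i,a)=1/L$ and that, for $s\in\mathsf A^S$ with $S\ne\emptyset$,
$$\sum_ae(s,i,a)=\frac1{L-|S|}\sum_{j\in S}e(s_{S\setminus\{j\}},j,s_j).$$
Hence $e_t$ satisfies them too. With $\mu_t:=p_t(r-b(t))$, differentiation gives
$$\dot e_t(s,i,a)=w_{|s|}\,\mu_t(s\oplus_ia)-(J_t-b(t))\,e_t(s,i,a).\tag{18}$$
If $\theta(0)$ is tight, then $e_0=\bar e_0$ and $e_t=\bar e_t>0$. If $b=0$, then $\mu_t\ge0$, and (18) again shows that $e_t>0$.

Set $d_t(s,i):=\sum_ae_t(s,i,a)$ and $\pi_t:=e_t/d_t$. By induction over the levels, the balance equations identify $d_t$ with the visiting probabilities of $\pi_t$. From (18),
$$d_t\,\dot\pi_t=\dot e_t-\pi_t\,\dot d_t=w_{|s|}\big[\mu_t(s\oplus_ia)-\pi_t(a|s,i)\,\mu_t(s)\big].$$
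By (16), the curve $\theta(t):=\theta(0)+\ln(\pi_t/\pi_0)$ solves (17). ∎

In particular, take the reward and initial model of Theorem 6, with the same baseline $J$. The natural gradient raises the expected reward monotonically to $1$, while the Euclidean gradient lowers it to $\varepsilon$. We end with two remarks on the scope of these results.

**Remark 10.** Theorem 7(b) does not assert that the policy converges. We have not decided whether a two-valued reward can produce infinitely many collapses along one trajectory.

**Remark 11.** The length $L$ required in Theorem 6 grows very rapidly with $1/\varepsilon$, and we have not tried to optimize it. The theorem rules out a general guarantee but does not say how often collapse occurs in trained networks. It also does not cover a fixed Kullback–Leibler penalty, normalization of the advantages by their standard deviation, or the modified objectives of Wang et al. (2025) and Jiang et al. (2026).

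## Appendix A. Regular Estimators and the Flow

In (2), a given set of size $k$ is drawn with probability $1/(L\binom Lk)$. Multiplication by $L/(L-k)$ gives $w_k$. Furthermore,
$$\mathbb E\big[(r(x^j)-\bar r)f(x^j)\big]=(1-1/G)\,\mathrm{Cov}_p(r,f)$$
for every function $f$. Hence $\hat g$ has mean $g$. Each block of $\hat g$ sums to zero because each block of $\nabla\ln\pi_\theta$ does.

Fix $(s,i,a)$, and let $\chi_j:=\mathbf 1\{x^j\succ s\oplus_ia\}-\pi(a|s,i)\,\mathbf 1\{x^j\succ s\}$. Then
$$|\hat g(s,i,a)|\le\frac{2L}G\sum_j|r(x^j)-\bar r|\,|\chi_j|\le2L.$$
The bound on the second moment follows from Jensen's inequality, since both factors are at most $1$ and
$$\mathbb E\,\chi_j^2\le p(s\oplus_ia)+\pi(a|s,i),\qquad\mathbb E\,(r(x^j)-\bar r)^2\le\mathrm{Var}_p(r).$$
Being the mean of $\hat g$, the exact surrogate $g$ satisfies the same bounds.

To prove (5), note that $g$ is a polynomial in the probabilities $\pi_\theta$. It is therefore bounded and globally Lipschitz in $\theta$. By Doob's inequality, the accumulated noise $\eta\sum_{k<n}(\hat g_k-g(\theta_k))$ has a maximum over $n\le LT/\eta$ whose second moment is $O(\eta)$. The discretization errors of the flow add up to $O(\eta)$. The discrete Gronwall inequality now yields (5).

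## Appendix B. Proof of Lemma 4

Call a word of length $L-1$ or $L$ *$k$-typical* if its four class frequencies are within $L^{-1/4}$ of $q_k$ and it contains no letter of $q_k$-probability zero. For large $L$, a word is typical for at most one source. A $k$-typical word of length $L$ then has reward $R_k$, for either of the two rewards.

Let $x'$ be the word formed by the first $L-1$ generated letters. Let $E$ be the event that $x$ and $x'$ are both typical for the same source. Under $\theta^0$, the output has law $p^0$ and is independent of the order. Hoeffding's inequality shows that $E$ fails with probability $O(e^{-\sqrt L})$. By (14),
$$p_{\theta(t)}(x|\sigma)\le e^{8t}p_{\theta^0}(x|\sigma).$$
Hence $E$ has probability $1-o(1)$ under $\theta(t)$, uniformly in $t\le L^{1/4}$.

Next, consider the hybrid sampler that uses $\pi_{\theta(t)}$ at level zero and $\pi_{\theta^0}$ at all other levels. It draws a first letter whose class has the softmax law $P$ of $\vartheta^L(t)$. It then selects a mixture component of $p^0$ from the posterior given that letter, and draws the remaining letters independently from this component. The uniform component has posterior probability $o(1)$, and source $k$ has posterior probability $B(k|b)+o(1)$. Under the hybrid sampler, $x'$ is therefore $k$-typical with probability $m_k+o(1)$.

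The word $x'$ involves only the levels $0,\dots,L-2$. By (14), its probabilities under $\theta(t)$ and under the hybrid sampler differ by a factor of at most $e^{8t/(L-1)}=1+o(1)$. Together with the bound on $E$, this proves
$$p_{\theta(t)}\{x\text{ is }k\text{-typical}\}=m_k+o(1),\qquad k=1,\dots,5.\tag{19}$$
In particular, $J=\bar J+o(1)$.

Let $f_b(x)$ be the frequency of class $b$ in $x$. By (1), (4), and the symmetry in the positions,
$$\dot\vartheta^L_b=\sum_x\mu(x)f_b(x)\qquad\text{for }b\in\{\mathsf u,\mathsf v,\mathsf o\}.$$
By (19), this equals $\sum_k\mu_kq_k(b)+o(1)=\Phi_b(\vartheta^L)+o(1)$. For the class $\mathsf c$, the same sum is shared equally among $L$ letters, so that $|\dot\vartheta^L_{\mathsf c}|\le1/L$.

Finally, $\vartheta^L(0)\to\vartheta(0)$, and $\Phi$ is globally Lipschitz. Gronwall's inequality gives uniform convergence on bounded time intervals. ∎
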